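# Holes in the minimal Geršgorin tensor eigenvalue inclusion set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H(m,n)$ be the largest number of holes in the minimal Geršgorin set of a complex tensor of order $m$ and dimension $n$. We prove that $\log H(m,n)$ has order $n\log m$, uniformly for $m\ge3$ and $n$ above an absolute constant. Three distinct diagonal entries suffice for the lower bound. For fixed $n\ge8$, the growth of $H(m,n)$ lies between $m^{n-6}$ and $m^{n-1}$, and $H(m,n)$ is unbounded in $m$ exactly when $n\ge3$. For matrices with at most $\nu$ distinct diagonal entries, where $\nu\ge9$ is fixed, the largest number of holes has order $n^2$. Finally, we show that the numerical approximation by discs through boundary points covers every hole.

## 1. Introduction

Let $\mathbb C^{[m,n]}$ be the set of complex tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$. Throughout, $N=\{1,\dots,n\}$ and $d=m-1$. The spectrum $\sigma(\mathcal A)$ consists of the numbers $\lambda$ for which the equations
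$$\sum_{i_2,\dots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{d},\qquad i\in N,$$
have a nonzero complex solution. Write
$$a_i=a_{i\cdots i},\qquad f_i(x)=\sum_{(i_2,\dots,i_m)\ne(i,\dots,i)}|a_{ii_2\cdots i_m}|\,x_{i_2}\cdots x_{i_m}.$$
For a positive vector $x$, put $r_i^x=f_i(x)/x_i^d$, and define
$$\Gamma^{r^x}(\mathcal A)=\bigcup_{i\in N}\{z:|z-a_i|\le r_i^x\},\qquad \Gamma^R(\mathcal A)=\bigcap_{x>0}\Gamma^{r^x}(\mathcal A).$$
The choice $x=(1,\dots,1)$ gives the Geršgorin set of Qi [7]. The *minimal Geršgorin set* $\Gamma^R(\mathcal A)$ is due to Varga [8] for matrices and to Li and Li [6] for tensors. It is optimal in the following sense.

**Theorem 1.1** ([6]). *Let $\hat\Omega(\mathcal A)$ consist of the tensors that have the same diagonal as $\mathcal A$ and whose other entries do not exceed those of $\mathcal A$ in modulus. Then $\Gamma^R(\mathcal A)$ is the union of the spectra of the tensors in $\hat\Omega(\mathcal A)$.*

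Shrinking the off-diagonal entries to zero moves every eigenvalue continuously to a diagonal entry. Hence $\Gamma^R(\mathcal A)$ has at most $n$ components, whatever the order. We ask the corresponding question about its complement.

**Definition 1.1.** A *hole* of a closed set $S\subseteq\mathbb C$ is a bounded component of $\mathbb C\setminus S$. Let $h(\mathcal A)$ be the number of holes of $\Gamma^R(\mathcal A)$, and let $H(m,n)$ be the supremum of $h(\mathcal A)$ over $\mathbb C^{[m,n]}$.

Each hole has its own boundary, which a complete computation of $\Gamma^R(\mathcal A)$ must find. Methods based on boundary points are given in [9, 6], and a curve tracing method in [4].

A union of $n$ discs has $O(n)$ holes [3], but we know of no earlier estimate of $H(m,n)$, even for matrices. Holes of block numerical ranges were recently studied in [12]. The gaps in the spectrum of the equimodular set, described for matrices by Levinger and Varga [5] and discussed in [6], are different objects, since they lie inside $\Gamma^R(\mathcal A)$.

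In this paper we prove that
$$H(m,n)\le n^3(252d)^{n-1}$$
for all $m$ and $n$. For $m\ge3$ we prove the lower bounds
$$H(m,n)\ge d^{\,n/13}\quad(n\ge n_0),\qquad\qquad H(m,n)\ge\frac{d^{\,n-6}}{3\,(n-6)!}\quad(n\ge8),$$
where $n_0$ is an absolute constant. The first of them needs only three distinct diagonal entries. In contrast, a matrix with a bounded number of distinct diagonal entries has $O(n^2)$ holes, and nine distinct entries suffice to reach this order. We also show that $H(m,3)\to\infty$ as $m\to\infty$, and we draw two consequences for numerical approximation.

## 2. Upper bounds for the number of holes

This section locates the holes and bounds their number. We write $z=\xi+\mathbf i\eta$.

By definition, $z\notin\Gamma^R(\mathcal A)$ if and only if the system
$$|z-a_i|\,x_i^d>f_i(x),\qquad i\in N,\tag{2.1}$$
has a solution $x>0$. We call these inequalities *rows*, and the numbers $a_i$ their *centres*. Any form of degree $d$ with nonnegative coefficients and no term $x_i^d$ can serve as $f_i$, so we specify tensors by their rows.

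A positive constant factor on the left of a row is understood to be moved to the right. A linear row such as $|z-a|x_1>x_2$ stands for $|z-a|x_1^d>x_1^{d-1}x_2$.

Suppose that all rows but the last bound a variable from below by a continuous increasing function of earlier variables. Then the system is solvable exactly when the last row holds after the others are turned into equalities. We use this elimination without further comment.

**Lemma 2.1.** *Let $S$ be closed, and let $U_1,\dots,U_k$ be disjoint bounded open sets with $\partial U_j\subseteq S$ and $U_j\not\subseteq S$. Then $S$ has at least $k$ holes.*

*Proof.* A component of $\mathbb C\setminus S$ that meets $U_j$ avoids $\partial U_j$, so it lies in $U_j$. ∎

**Remark 2.1.** Appending the row $|z-a_1|x_{n+1}>0$ changes neither $\Gamma^R(\mathcal A)$ nor the set of centres. Thus our examples extend to all larger dimensions.

Adding a small positive number to every off-diagonal modulus enlarges $\Gamma^R(\mathcal A)$, but keeps finitely many given points of its complement outside. By Lemma 2.1, all our lower bounds therefore also hold for tensors whose off-diagonal entries are all positive. Such tensors are irreducible.

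**Proposition 2.1.** *Every hole of $\Gamma^R(\mathcal A)$ lies in the interior of the convex hull of the centres. In particular, $h(\mathcal A)=0$ if $n\le2$ or the diagonal is real.*

*Proof.* If $z$ is not in that interior, there is a unit complex number $e$ with $\operatorname{Re}(\bar e(z-a_i))\ge0$ for all $i$. No distance $|z+te-a_i|$ decreases for $t\ge0$. So a solution of (2.1) at $z$ is a solution along this whole ray. ∎

**Lemma 2.2.** *Every hole of a union of discs $|z-a_i|\le r_i$, $i\in N$, contains the radical centre of three discs with noncollinear centres, that is, the unique point where their functions $|z-a_i|^2-r_i^2$ agree. In particular, there are at most $\binom n3$ holes.*

*Proof.* The function $\min_i(|z-a_i|^2-r_i^2)$ is positive in the hole and zero on its boundary. It therefore attains its maximum over the hole at some point $z_*$. Suppose that the centres attaining the minimum at $z_*$ lie on a line. A small displacement of $z_*$ perpendicular to this line and away from it increases the minimum, a contradiction. ∎

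**Lemma 2.3** (Warren [10, Theorem 2]). *Given $k$ real polynomials of degree at most $D$ in $s$ variables, the set where none of them vanishes has at most*
$$2(2D)^s\sum_{j=0}^s2^j\binom kj\le2\cdot3^k(2D)^s$$
*components.*

**Theorem 2.1.** *For all $m\ge2$ and $n\ge1$, we have $H(m,n)\le n^3(252d)^{n-1}$.*

*Proof.* We may assume $n\ge3$ and normalize $x_n=1$. For a triple $T=\{i,j,k\}$ with noncollinear centres, let $c_T(x)$ be the radical centre of the corresponding discs of $\Gamma^{r^x}(\mathcal A)$. It is an affine function of their squared radii. With $\Pi=(x_ix_jx_k)^{2d}$, the product $\Pi c_T$ is therefore a polynomial of degree at most $6d$. Hence
$$g_l=\Pi^2\left(x_l^{2d}|c_T-a_l|^2-f_l^2\right),\qquad l\in N,$$
are real polynomials of degree at most $14d$.

By Lemma 2.3, the set
$$W_T=\{x_1,\dots,x_{n-1}>0,\ g_1,\dots,g_n>0\}$$
has at most $2\cdot3^{2n-1}(28d)^{n-1}=6(252d)^{n-1}$ components. The continuous map $c_T$ sends each of them into a single component of $\mathbb C\setminus\Gamma^R(\mathcal A)$.

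Let $U$ be a hole, and choose $x$ such that some point of $U$ lies outside $\Gamma^{r^x}(\mathcal A)$. The component of that point in $\mathbb C\setminus\Gamma^{r^x}(\mathcal A)$ lies in $U$, so it is bounded. By Lemma 2.2, $U$ meets $c_T(W_T)$ for some $T$. There are at most $n^3/6$ triples, and the bound follows. ∎

**Theorem 2.2.** *If an $n\times n$ matrix $A$ has at most $\nu$ distinct diagonal entries, then $h(A)\le24\cdot4^\nu n^2$.*

*Proof.* Let $B$ have zero diagonal and off-diagonal entries $|a_{ij}|$. Put
$$P(z)=\prod_\epsilon\det\big(\operatorname{diag}(\epsilon(a_i)|z-a_i|)-B\big),$$
where $\epsilon$ runs over all assignments of signs to the distinct centres. This product is even in each of the distances. So it is a polynomial in $\xi,\eta$ of degree at most $2^\nu n$.

If $z\notin\Gamma^R(A)$, then by (2.1) every matrix in the product is strictly diagonally dominant after a column scaling. Thus $P(z)\ne0$. Moreover, $Z(z)=\operatorname{diag}(|z-a_i|)-B$ is then a nonsingular M-matrix, so its inverse is nonnegative.

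Let $z_0\in\partial\Gamma^R(A)$. If $Z(z_0)$ were invertible, its inverse would be nonnegative by continuity. Then $x=Z(z_0)^{-1}(1,\dots,1)^T>0$ would solve (2.1), although $z_0\in\Gamma^R(A)$. Hence $P(z_0)=0$.

Every hole is therefore a component of $\{P\ne0\}$, and Lemma 2.3 gives the bound. ∎

## 3. Tensors with three distinct diagonal entries

By Proposition 2.1, a hole requires three noncollinear centres. We now show that three centres allow many holes, beginning with the smallest possible dimension.

**Theorem 3.1.** *$H(m,3)\to\infty$ as $m\to\infty$.*

*Proof.* Let $P$ be a polynomial with nonnegative coefficients, $P(0)=0$ and $P(1)=1$. For any $d\ge\deg P$, take the rows
$$|z-1|x_1>x_3,\qquad|z+1|x_2>x_1,\qquad|z-\mathbf i|x_3^d>x_3^dP(x_2/x_3).$$
A point $z\ne\pm1$ lies in $\Gamma^R(\mathcal A)$ exactly when $|z-\mathbf i|\le P(1/|z^2-1|)$.

Put $\psi(y)=P(1/(1+y^2))-1+y$. We claim that for every $k$ there are such a $P$ and numbers $\frac1{10}>y_0>\dots>y_{2k}>0$ with $(-1)^j\psi(y_j)>0$. Since $\psi(y)=y+O(y^2)$, this holds for $k=0$.

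For the induction step, replace $P(w)$ by $(1-\varepsilon)P(w)+\varepsilon w^L$. The values on $[0,1]$ change by at most $\varepsilon$, so a small $\varepsilon$ preserves the existing signs for every $L$. Fix $0<y_{2k+1}<\min(\varepsilon,y_{2k})$. For large $L$ we have $\psi(y_{2k+1})<0$. Any sufficiently small $y_{2k+2}$ then completes the step.

Now write $z=\mathbf i-\mathbf i\rho e^{\mathbf i\phi}$ with $\rho=1-y$, $0<y<\frac1{10}$ and $|\phi|\le\pi/4$. Direct calculation gives
$$|z^2-1|^2=(1+y^2)^2-4\rho(1-\cos\phi)(2\rho\cos\phi-1-y^2).$$
The last factor exceeds $1/4$. Hence $|z^2-1|\le1+y^2$ throughout this region, and $|z^2-1|<1$ when $|\phi|=\pi/4$.

It follows that the arcs $y=y_{2j}$ and the two sides $|\phi|=\pi/4$ lie in $\Gamma^R(\mathcal A)$. The points $\mathbf iy_{2j+1}$ do not. Lemma 2.1 gives $k$ holes. ∎

For large $n$ we use a recursion which multiplies the number of tangents to a parabola by about $d$ at each step. The underlying idea of repeated folding appears in the polyhedral approximation of a disc by Ben-Tal and Nemirovski [1] and in Yarotsky's approximation of $t^2$ [11].

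Let $\delta_j=2d^{-j}$ and $G_j=\{1-i\delta_j:0\le i\le d^j\}$. The *parity* of the point $1-i\delta_j$ is that of $i$. For $e\in\{0,1\}$, let $D_{j,e}(t)$ be the squared distance from $t$ to the set of points of $G_j$ of parity $e$.

**Lemma 3.1.** *For $|t|\le1$ and $j\ge1$,*
$$D_{j,e}(t)=\min_{\substack{0\le i\le d\\ i\equiv e\ (2)}}\left[\Big(1-\frac id\Big)D_{j-1,0}(t)+\frac idD_{j-1,1}(t)-i(d-i)\delta_j^2\right].$$

*Proof.* Let $t$ lie between adjacent points $t_0,t_1$ of $G_{j-1}$, of parities $0$ and $1$. Then $D_{j-1,e}(t)=(t-t_e)^2$. The bracket equals $(t-t')^2$, where $t'=t_0+\frac id(t_1-t_0)$ is a point of $G_j$ with the parity of $i$. These points $t'$ include a nearest point of $G_j$ of each parity. ∎

**Theorem 3.2.** *There is an absolute constant $n_0$ with the following property. For all $m\ge3$ and $n\ge n_0$, some $\mathcal A\in\mathbb C^{[m,n]}$ with diagonal entries in $\{0,2+\mathbf i,2-\mathbf i\}$ satisfies $h(\mathcal A)\ge d^{\,n/13}$.*

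*Proof.* **Step 1: the tensor.** For $k\ge2$, put
$$K=d^k,\qquad\ell=2k+5+\lceil\log_2(k+1)\rceil,\qquad M=1+d+\dots+d^{\ell-1}.$$
Then $K\ge4$ and $M>16(k+1)K^2$. Set
$$s_\pm=\frac{|z-(2\pm\mathbf i)|}{\sqrt2},\qquad c_{ji}=\exp\Big(\frac{Md}4\,i(d-i)\delta_j^2\Big),\qquad c=\exp\Big(\frac M{8K^2}-\frac M4\Big).$$
With the conventions $u^\pm_{\ell+1}=b$, $x_{0,0}=u_1^+$ and $x_{0,1}=u_1^-$, take the rows
$$|z|w_1>w_2,\qquad|z|w_2>w_1,\tag{3.1}$$
$$s_\pm(u_j^\pm)^d>(u_1^\pm)^{d-1}u_{j+1}^\pm\qquad(1\le j\le\ell),\tag{3.2}$$
$$|z|x_{j,e}^d>\sum_{\substack{0\le i\le d\\ i\equiv e\ (2)}}c_{ji}\,x_{j-1,0}^{d-i}\,x_{j-1,1}^i\qquad(1\le j\le k,\ e=0,1),\tag{3.3}$$
$$|z|b>c\,(x_{k,0}+x_{k,1}).\tag{3.4}$$
Their number is $2\ell+2k+3=6k+O(\log k)$.

The rows (3.1) are solvable exactly when $|z|>1$. The rows (3.2) read $u^\pm_{j+1}/u^\pm_1<s_\pm(u^\pm_j/u^\pm_1)^d$. Eliminating $u_2^\pm,\dots,u_\ell^\pm$ from them leaves $b/u_1^\pm<s_\pm^M$.

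Now put $x_{0,0}=s_+^{-M}$ and $x_{0,1}=s_-^{-M}$, define the other $x_{j,e}$ by equality in (3.3), and let
$$F(z)=c\,(x_{k,0}+x_{k,1})/|z|.$$
A point $z\ne2\pm\mathbf i$ lies outside $\Gamma^R(\mathcal A)$ exactly when $|z|>1$ and $F(z)<1$.

**Step 2: oscillation on the unit circle.** For $z=e^{\mathbf i\theta}$ we have $s_\pm^2=3-2\cos\theta\mp\sin\theta$. Write $\log s_\pm^2=g\mp t$. Then $g$ is even in $\theta$, $t$ is odd, and
$$g=\theta^2/2+O(\theta^4),\qquad t=\theta+O(\theta^3).$$
So $t$ is a coordinate on the circle near $1$, and $E(t):=2g-t^2=O(t^4)$.

We claim that
$$0\le\log x_{j,e}-\frac M4\big(1-E(t)-D_{j,e}(t)\big)\le j.$$
For $j=0$ the middle expression vanishes, since $D_{0,0}=(t-1)^2$ and $D_{0,1}=(t+1)^2$. The induction step follows from Lemma 3.1, because the sum in (3.3) lies between its largest term and $d$ times that term, and $(\log d)/d\le1$. Consequently,
$$\frac4M\log F=\frac1{2K^2}-\operatorname{dist}(t,G_k)^2-E(t)+\omega,\qquad0\le\omega\le\frac{4(k+1)}M<\frac1{4K^2}.$$

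Let $\gamma$ be the arc $|t|\le c_0K^{-1/2}$. For a small absolute constant $c_0>0$, this arc lies in the square $Q=\{|\xi-1|\le\frac12,\ |\eta|\le\frac12\}$, and $|E|\le1/(4K^2)$ on it. Since $G_k$ has spacing $2/K$, the following hold on $\gamma$:

* $F>1$ at the points of $G_k$;
* $F<1$ at the midpoints between them;
* $\frac4M\log F\ge-\frac3{4K^2}$ everywhere.

**Step 3: enclosing the holes.** Put $\kappa=1+k/d$. By construction,
$$F=\Phi\big(|z|^{-\kappa}s_+^{-M},\ |z|^{-\kappa}s_-^{-M}\big),$$
where $\Phi$ is increasing in both arguments and homogeneous of degree one. In $Q$,
$$\frac\partial{\partial\xi}\log\big(|z|^{-\kappa}s_\pm^{-M}\big)=\frac{M(2-\xi)}{|z-(2\pm\mathbf i)|^2}-\frac{\kappa\xi}{|z|^2}\ge\frac M9-2(k+1)\ge\frac M{10}.$$
Hence $\log F(z+\tau)\ge\log F(z)+M\tau/10$ for $z\in\gamma$ and $0\le\tau\le\frac12$. In particular, on $\gamma+\frac12$ we have $\frac4M\log F\ge\frac15-\frac3{64}>0$.

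For each open subarc $\gamma'$ of $\gamma$ between adjacent points of $G_k$, let
$$U=\{z+\tau:z\in\gamma',\ 0<\tau<\tfrac12\}.$$
The left side of $U$ lies on the unit circle, and $F>1$ on its other three sides. Thus $\partial U\subseteq\Gamma^R(\mathcal A)$. The points just to the right of the midpoint of $\gamma'$, taken in the coordinate $t$, lie outside $\Gamma^R(\mathcal A)$.

Lemma 2.1 now gives $h(\mathcal A)\ge c_0d^{k/2}-2$. By Remark 2.1, we may take $k=n/6-O(\log n)$ in dimension $n$. The bound then exceeds $d^{n/13}$ for all large $n$, uniformly in $d\ge2$. ∎

Combining Theorems 2.1 and 3.2 gives the order of growth.

**Corollary 3.1.** *For $m\ge3$ and $n\ge n_0$, the ratio $\log H(m,n)/(n\log m)$ lies between two positive absolute constants.*

## 4. Tensors of large order, and matrices

Here we show that the exponent of $d$ in Theorem 2.1 is correct to within $5$ for $n\ge8$, and that the exponent of $n$ in Theorem 2.2 is exact for $\nu\ge9$. In both proofs, two parts of the set nearly share a boundary arc, and a small perturbation opens many holes between them. This is in the spirit of Harnack's construction of real curves [2].

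We first enlarge the supply of rows.

**Lemma 4.1.** *Consider a system $\varphi_i(z)x_i^d>f_i(x)$, $i\in N$, with $f_i$ as in (2.1). Suppose that $n'$ of the functions $\varphi_i$ are nonconstant real harmonic polynomials of degree at most two, that $\mu$ distinct polynomials occur among these, and that the other $\varphi_i$ equal $1$. Let $S$ be the closed set of points $z$ at which the system has no positive solution.*

*If $S$ has at least $k$ holes, then some $\mathcal A\in\mathbb C^{[m,n+n']}$ with at most $2\mu+1$ distinct diagonal entries satisfies $h(\mathcal A)\ge k$.*

*Proof.* Choose holes $U_1,\dots,U_k$ of $S$, points $z_j\in U_j$, and a closed disc $\Delta$ containing these holes. Fix $\delta\in(0,1)$ so small that the system with $\varphi_i-2\delta$ in place of $\varphi_i$ is still solvable at every $z_j$.

We shall replace each $\varphi_i$ by a function $\tilde\varphi_i$ that can be realized by rows of a tensor and satisfies
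$$\varphi_i-2\delta\le\tilde\varphi_i\le\varphi_i\quad\text{on }\Delta.\tag{4.1}$$
The new system is then solvable at $z_j$ and unsolvable on $\partial U_j$, so Lemma 2.1 applies.

If $\varphi_i=1$, take $\tilde\varphi_i=(1-\delta)|z-t|/t$ with $t$ large.

Otherwise $\varphi_i=\operatorname{Re}(\alpha z^2+\beta z)+\gamma$ with $\gamma$ real. After a change of less than $\delta/2$ on $\Delta$, we may assume $\alpha\ne0$. For large $t$, factor
$$t+\alpha z^2+\beta z=\alpha(z-a)(z-a').$$
Introduce a variable $y$ and use the two rows
$$|\alpha||z-a|\,x_i^d>(t-\gamma+\delta)x_i^{d-1}y+\frac{f_i(x)}{|a'|},\qquad|z-a'|\,y>x_i.$$
Both roots tend to infinity with $t$. On $\Delta$, eliminating $y$ gives $\tilde\varphi_ix_i^d>f_i(x)$, where
$$\tilde\varphi_i=\frac{|a'|}{|z-a'|}\Big(|t+\alpha z^2+\beta z|-t+\gamma-\delta\Big).$$
As $t\to\infty$, this converges uniformly on $\Delta$ to $\operatorname{Re}(\alpha z^2+\beta z)+\gamma-\delta$. So (4.1) holds for large $t$. Equal functions $\varphi_i$ can be given equal centres. ∎

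**Theorem 4.1.** *For $m\ge3$ and $n\ge8$,*
$$H(m,n)\ge\left\lfloor\frac12\binom{m+n-8}{n-6}\right\rfloor\ge\frac{d^{\,n-6}}{3\,(n-6)!}.$$

*Proof.* **Step 1: the system.** Put $k=n-7$. Let $e=(e_0,\dots,e_k)$ run over the nonnegative integer vectors with sum $|e|\le d-1$. Their number is
$$L=\binom{d+k}{k+1}=\binom{m+n-8}{n-6}.$$
The numbers $\lambda_e=\sum_je_jd^{-j}$ are distinct, by uniqueness of finite expansions in base $d$.

Let $\varepsilon>0$, and let $c=(\alpha,(\beta_e),(\gamma_e))$ be a positive vector in $\mathbb R^{2L+1}$. Writing $y_0$ for $b+x_1$, take the rows
$$(1+\xi)x_1>\varepsilon b,\qquad(1+\eta)x_2>\varepsilon b,\qquad(1-\xi\eta)x_3>0,$$
$$y_j^d>b^{d-1}y_{j-1}\qquad(1\le j\le k),$$
$$b^d>\alpha b^{d-1}y_1+\sum_e(\beta_ex_1+\gamma_ex_2)\,y_0^{e_0}\cdots y_k^{e_k}\,b^{d-1-|e|}.$$
There are $k+4$ rows, and three have nonconstant coefficients. Lemma 4.1 will therefore give a tensor of dimension $n$.

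For $\xi,\eta>0$, put $p=\varepsilon/(1+\xi)$ and $q=\varepsilon/(1+\eta)$. The system is solvable exactly when $\xi\eta<1$ and
$$F:=\alpha(1+p)^{1/d}+\sum_e(\beta_ep+\gamma_eq)(1+p)^{\lambda_e}<1.$$
The function $F$ is strictly decreasing in $\xi$ and in $\eta$. The hyperbola $\xi\eta=1$ is parametrized by $p\in(0,\varepsilon)$, and on it $q=\varepsilon-p$.

**Step 2: contact of high order with the hyperbola.** Substitute $q=\varepsilon-p$ in $F$, and let $J_\varepsilon c\in\mathbb R^{L+1}$ be the vector of Taylor coefficients of orders $0,\dots,L$ at $p=\varepsilon/2$. The linear map $J_\varepsilon$ is also defined for $\varepsilon=0$, and it depends continuously on $\varepsilon\ge0$. For $\varepsilon=0$, the function being expanded is
$$\alpha(1+p)^{1/d}+p\sum_e(\beta_e-\gamma_e)(1+p)^{\lambda_e}.$$

The square matrix with entries $\binom{\lambda_e}j$, $0\le j<L$, is equivalent to a Vandermonde matrix with distinct nodes. Hence $J_0$ is onto, and $(1,0,\dots,0)$ has a preimage, necessarily with $\alpha=1$. Adding one large constant to all $\beta_e$ and $\gamma_e$ makes this preimage positive.

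For small $\varepsilon$, the right inverse $J_\varepsilon^+=J_\varepsilon^T(J_\varepsilon J_\varepsilon^T)^{-1}$ exists and is continuous. We can therefore fix $\varepsilon>0$ such that $J_\varepsilon$ is onto and $J_\varepsilon c^*=(1,0,\dots,0)$ for some $c^*>0$.

**Step 3: perturbation.** Put $v=p-\varepsilon/2$, and let $\pi_\delta$ be the coefficient vector of $\prod_{j=1}^L(v-j\delta)$. Fix $\tau>0$ so small that
$$c(\delta)=c^*+\tau J_\varepsilon^+\pi_\delta$$
is positive for all $\delta\in[0,1]$. With these coefficients we have, on the hyperbola,
$$F-1=\tau\prod_{j=1}^L(v-j\delta)+O(|v|^{L+1}),$$
uniformly in $\delta$.

Let $z_j$ be the point of the hyperbola with $v=(j+\frac12)\delta$, for $0\le j\le L$. The product has modulus at least $(\delta/2)^L$ there. Hence, for small $\delta>0$, the sign of $F(z_j)-1$ is $(-1)^{L-j}$.

For each $j\ge1$ with $L-j$ odd, let $U_j$ consist of the points $\rho z$, where $\frac12<\rho<1$ and $z$ lies on the open arc of the hyperbola between $z_{j-1}$ and $z_{j+1}$. The system is unsolvable on the outer side of $U_j$, where $\xi\eta=1$. It is unsolvable on the two radial sides by monotonicity of $F$.

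For the inner side, note that the coefficients $c(0)$ give $F(1+\mathbf i)=1$, and hence $F((1+\mathbf i)/2)>1$. As $\delta\to0$, the inner sides shrink to $(1+\mathbf i)/2$ and $c(\delta)\to c(0)$. So $F>1$ on them for small $\delta$.

Finally, the system is solvable at $\rho z_j$ when $\rho$ is slightly less than $1$. Lemmas 2.1 and 4.1 give $\lfloor L/2\rfloor$ holes. The second inequality of the theorem follows from $L\ge2$ and $L\ge d^{k+1}/(k+1)!$. ∎

Together with Theorem 2.1, this determines the constant of Corollary 3.1 for large orders.

**Corollary 4.1.** *If $n\to\infty$ and $\log n=o(\log m)$, then $H(m,n)=m^{(1+o(1))n}$.*

We now turn to $m=2$.

**Theorem 4.2.** *For every $k\ge2$ there is a square matrix $A$ of size $10k+3$, with at most nine distinct diagonal entries, such that $h(A)\ge\binom k2-1$. Hence, for fixed $\nu\ge9$, the largest value of $h(A)$ among $n\times n$ matrices with at most $\nu$ distinct diagonal entries has order $n^2$ as $n\to\infty$.*

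*Proof.* **Step 1: the system.** For $\Lambda\ge1$, put $\zeta=\Lambda(\xi\eta-1)$. Given positive numbers $c_{ji}$, $0\le i,j\le k$, take the rows
$$(1+\xi)u_{i+1}>u_i,\qquad(1+\eta)v_i>u_i\qquad(0\le i<k),\tag{4.2}$$
$$(1+\zeta)y_j>y_{j+1}+\sum_{i<k}c_{ji}v_i+c_{jk}u_k\quad(1\le j\le k),\qquad u_0>y_1,$$
where $y_{k+1}=0$. Add a copy of (4.2) in new variables $u_i',v_i'$, and the row
$$(1-\zeta)u_0'>\sum_{i<k}c_{0i}v_i'+c_{0k}u_k'.$$
There are $5k+2$ rows. Of these, $5k+1$ have nonconstant coefficients, among which four distinct polynomials occur. Lemma 4.1 will give the stated size and number of centres.

For $\xi,\eta>0$ and $\zeta>-1$, put
$$p=\frac1{1+\xi},\qquad q=\frac1{1+\eta},\qquad r=\frac1{1+\zeta},\qquad C_j(p,q)=\sum_{i<k}c_{ji}p^iq+c_{jk}p^k.$$
The system is solvable exactly when
$$F_0:=C_0(p,q)+\zeta<1\qquad\text{and}\qquad F_1:=\sum_{j=1}^kC_j(p,q)r^j<1.$$

**Step 2: the coefficients.** The polynomials $p^i(1-p)$, $i<k$, together with $p^k$, form a basis of the polynomials of degree at most $k$, and their sum is $1$. So every such polynomial close enough to a given positive constant has positive coordinates in this basis.

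Let $T(p)=T_k(4p-2)$, where $T_k$ is the Chebyshev polynomial. Choose a small $\kappa\in(0,\frac14]$. Then choose a real polynomial $W(r)=\sum_{j=1}^kw_jr^j$ with $k-1$ simple zeros in $(\frac1{1+\kappa},\frac1{1-\kappa})$. Scale it down until $|W|<\frac16$ on $[\frac23,2]$ and the identities
$$C_0(p,1-p)=1-\kappa T(p),\qquad C_j(p,1-p)=\frac1k+\frac{k-j+1}k\,\kappa T(p)+w_j\quad(1\le j\le k)$$
define positive numbers $c_{ji}$.

**Step 3: the holes.** Put $\omega=\zeta-\kappa T(p)$, and use $(p,\omega)\in[\frac14,\frac34]\times[-\frac14,\frac14]$ as coordinates. The formulas $\xi=1/p-1$ and $\eta=(1+\zeta/\Lambda)/\xi$ embed this rectangle in $\mathbb C$. On it $|\zeta|\le\frac12$, and $q\to1-p$ uniformly as $\Lambda\to\infty$.

Using $r(1+\kappa T)-1=-r\omega$, we find that the uniform limits of $F_0$ and $F_1$ are
$$F_0^*=1+\omega,\qquad F_1^*=1+W(r)-\omega\sum_{j=1}^k\frac{k-j+1}kr^j.$$

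Along $\omega=0$, the variable $r=1/(1+\kappa T(p))$ sweeps the interval $[\frac1{1+\kappa},\frac1{1-\kappa}]$ exactly $k$ times. So $F_1^*-1$ takes alternating signs at $k(k-1)+1$ points. This gives at least $\binom k2-1$ disjoint intervals $(p',p'')$ with $F_1^*>1$ at both ends and $F_1^*<1$ at some interior point.

Consider the rectangle $(p',p'')\times(-\frac14,\frac14)$. On its boundary, $\max(F_0^*,F_1^*)>1$:

* where $\omega>0$, we have $F_0^*>1$;
* on the vertical sides with $\omega\le0$, we have $F_1^*>1$, because $F_1^*=\sum_jC_j(p,1-p)r^j$ increases with $r$ for fixed $p$;
* on the bottom side, $F_1^*-1\ge W(r)+r/4>0$.

Inside the rectangle there is a point, with $\omega$ slightly negative, at which both functions are less than $1$. All these strict inequalities persist for large $\Lambda$.

Lemmas 2.1 and 4.1 prove the first assertion. The second follows from Remark 2.1 and Theorem 2.2. ∎

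## 5. Consequences for numerical approximation

The procedure in Section 4 of [6] selects boundary points $w$ of $\Gamma^R(\mathcal A)$ and intersects the sets
$$\Gamma^w(\mathcal A)=\bigcup_{i\in N}\{z:|z-a_i|\le|w-a_i|\}.$$
One may instead intersect finitely many of the sets $\Gamma^{r^x}(\mathcal A)$. The holes limit both methods.

**Proposition 5.1.** *Let $\mathcal A\in\mathbb C^{[m,n]}$ with $n\ge3$.*

*(i) For every $w\in\mathbb C$, the set $\Gamma^w(\mathcal A)$ contains all holes of $\Gamma^R(\mathcal A)$.*

*(ii) If an intersection of $J$ sets $\Gamma^{r^x}(\mathcal A)$ omits at least one point of every hole, then $J\ge h(\mathcal A)/\binom n3$.*

*Proof.* (i) If $z\notin\Gamma^w(\mathcal A)$, every centre is strictly closer to $w$ than to $z$. The centres then lie in a half-plane that does not contain $z$. By Proposition 2.1, $z$ lies in no hole.

(ii) If $\Gamma^{r^x}(\mathcal A)$ omits a point of a hole $U$, then $U$ contains a hole of $\Gamma^{r^x}(\mathcal A)$. By Lemma 2.2, one vector $x$ can do this for at most $\binom n3$ holes $U$. ∎

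**Remark 5.1.** By (i), when $\Gamma^R(\mathcal A)$ has a hole, the first method does not converge to it, however many boundary points are used. By Theorem 3.1 and Remark 2.1, this already happens for irreducible tensors of dimension three and large order.

By (ii) and Theorem 3.2, the second method may need $2^{n/13}/n^3$ scalings to detect all holes of a third order tensor of large dimension. This concerns topology only. The holes we construct are very small, so they imply no such lower bound for approximation to a fixed accuracy.

## 6. Conclusions

The minimal Geršgorin set has at most $n$ components, but for $m\ge3$ and large $n$ its largest possible number of holes is $m^{\Theta(n)}$. Among tensors with at most nine distinct diagonal entries, this number is quadratic in $n$ for order two and exponential for order three.

Two problems remain open. For fixed $n\ge8$, we have only placed the growth exponent of $H(m,n)$ in $m$ between $n-6$ and $n-1$. For matrices with unrestricted diagonal, our lower bound is quadratic while our upper bound is exponential. Is $H(2,n)$ bounded by a polynomial in $n$?
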